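\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\thh}{\hat{\bm{\theta}}}
\newcommand{\etv}{\bm{\eta}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\ups}{\bm{\upsilon}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Jm}{\mathbf{J}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\zp}{^{\mathrm{ZP}}}

\begin{document}
\title{A Short Proof of the Selective Cram\'er-Rao Bound\\ for Estimation After Model Selection}
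\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the same observations are used to choose a model and to estimate its parameters, a performance bound has to account for the choice. The selective Cram\'er-Rao bound (CRB) of Meir and Routtenberg does so for coherent estimators, whose unselected entries are zero. It consists of two matrix inequalities, for the mean-squared-selected-error (MSSE) and for the mean-squared-error (MSE), and it allows an arbitrary selective bias. In this paper, we give a short, self-contained proof of both inequalities under the original hypotheses. The proof differentiates one expectation and expands one square. It needs neither the zero-mean property of the score, nor a covariance inequality, nor a separate relation between the MSE and the MSSE. It also gives the exact gap in the two bounds and covers singular information matrices. As an illustration, we show that the gap vanishes for post-selection least squares in two linear Gaussian settings, whatever the selection rule.
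\end{abstract}

\begin{IEEEkeywords}
Selective Cram\'er-Rao bound, estimation after model selection, coherent estimators, conditional Fisher information
\end{IEEEkeywords}

\section{Introduction}
Many signal processing methods decide which parameters are present before estimating their values. An array processor counts the sources and then locates them. A regression procedure screens the predictors and then fits those that remain. A sparse recovery algorithm finds a support set and then computes the amplitudes. In each case the decision depends on the data, so it changes the distribution of the estimation error. The Cram\'er-Rao bound (CRB) for unbiased estimation in the true model does not describe this effect.

Meir and Routtenberg \cite{MR} addressed this problem with the selective CRB. Their main theorem bounds both the mean-squared-selected-error (MSSE) and the mean-squared-error (MSE) of estimators that return zero outside the selected support set. They reach the two bounds by separate calculations. The MSSE bound comes from the matrix covariance inequality and an entrywise evaluation of a cross-correlation matrix. The MSE bound then requires a further proposition that expresses one risk in terms of the other.

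\subsection{Summary of results}
We reprove \cite[Theorem 1]{MR} in full: both matrix inequalities, for any selection rule and any selective bias, including wrongly selected and wrongly omitted parameters. Two observations shorten the argument. First, once the selected model is given, the MSSE and the MSE are second moments of the \emph{same} random vector about two deterministic points. Hence one identity, with the point left free, gives both bounds. Second, if the estimator is centered by a constant that is held fixed during differentiation, then a single use of the regularity condition gives the whole cross-correlation matrix.

The proof, in Appendix \ref{app_main}, invokes no earlier result of estimation theory. Since it proceeds by equalities, it also identifies the gap in the bounds. We use this to explain a coincidence between the bound and the MSE that was observed in the simulations of \cite{MR}.

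\subsection{Related works}
A CRB-type bound for estimation after model order selection was proposed by Sando, Mitra, and Stoica \cite{SMS}. Chaumette, Larzabal, and Forster \cite{CLF} derived a CRB conditioned on a detection event. Routtenberg and Tong \cite{RT} averaged conditional bounds over the outcomes of a parameter selection rule. They used the Cauchy-Schwarz inequality, and gave an equality condition and a biased variant. In statistics, the information that remains after conditioning on a selection is called leftover Fisher information \cite{FST,NPW}.

The selective CRB was introduced for selective unbiased estimators in \cite{MRconf} and in its general form in \cite{MR}. Later bounds treat random parameters \cite{HRbayes} and misspecified models \cite{HRmis}. The proof in \cite[Appendices B and C]{MR} is the only one of the general theorem that we know, and it is the closest work to ours. We keep its framework and its strategy of conditioning on the selected model.

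Our tools are classical. They are the bias-variance decomposition and the subtraction from an estimator of its linear regression on the score. The latter is a standard route to the inequality of Rao \cite{Rao} and Cram\'er \cite{Cramer}; see \cite{SN} for its use under constraints and \cite[Sec. 3]{Kri} for a recent account in terms of projections. The pseudoinverse form of the ordinary CRB is treated in \cite{SM}. Our contribution is to arrange these tools so that the auxiliary calculations in \cite{MR} become unnecessary.

\subsection{Organization and notations}
Section \ref{sec_model} recalls the model. Section \ref{sec_bound} states the theorem and compares the two proofs. Section \ref{sec_ex} treats the linear Gaussian model, and Section \ref{sec_conc} concludes. The proofs are collected in the appendices.

Bold lowercase and uppercase symbols stand for column vectors and matrices. We write $\Am\succeq\Bm$ when $\Am-\Bm$ is positive semidefinite. The symbol $\nabla$ denotes the Jacobian, so the gradient of a scalar is a row. For $S\subseteq\{1,\ldots,M\}$, $S^c$ is the complement, $[S]_l$ is the $l$th element, and $\av_S$ and $\Am_S$ keep the entries and the columns indexed by $S$. The zero-padded vector $\av_S\zp\in\mathbb{R}^M$ agrees with $\av$ on $S$ and vanishes on $S^c$.

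\section{Estimation after model selection}
\label{sec_model}
We work in the setting of \cite{MR}. A deterministic vector $\thv\in\mathbb{R}^M$ has the unknown support set $\Lambda$, so that $\thv_{\Lambda^c}=\zerov$. The observation $\xv\in\Omega_{\xv}$ has the probability density function (pdf) $f(\xv;\thv_\Lambda)$. A given selection rule, $\hat\Lambda(\xv)$, returns one of the candidates $\Lambda_1,\ldots,\Lambda_K$, which include $\Lambda$. The sets $\mathcal{A}_k\triangleq\{\xv:\hat\Lambda(\xv)=\Lambda_k\}$ partition $\Omega_{\xv}$ and do not depend on $\thv$. Put
\begin{equation}
\pi_k(\thv_\Lambda)\triangleq\Pr(\xv\in\mathcal{A}_k;\thv_\Lambda),
\qquad
f_k(\xv;\thv_\Lambda)\triangleq\frac{f(\xv;\thv_\Lambda)}{\pi_k(\thv_\Lambda)},\quad \xv\in\mathcal{A}_k .
\end{equation}
Expectations under $f$ and $f_k$ are denoted by $\E$ and $\E_k$, so that $\E=\sum_k\pi_k\E_k$. Throughout, $k$ ranges over the indices with $\pi_k>0$, and parameter arguments are omitted when no confusion can arise. An estimator is a measurable map $\thh:\Omega_{\xv}\to\mathbb{R}^M$ with a finite second moment.

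\begin{definition}
The estimator $\thh$ is \emph{coherent} with the selection rule if $\thh_{\hat\Lambda^c}=\zerov$. Equivalently, $\thh_{\Lambda_k}\zp=\thh$ on each $\mathcal{A}_k$.
\end{definition}

The two risks are
\begin{align}
\mathrm{MSSE}&\triangleq\E\big[(\thh_{\hat\Lambda}\zp-\thv_{\hat\Lambda}\zp)(\thh_{\hat\Lambda}\zp-\thv_{\hat\Lambda}\zp)^T\big],\label{msse}\\
\mathrm{MSE}&\triangleq\E\big[(\thh-\thv)(\thh-\thv)^T\big].\label{mse}
\end{align}
The selective bias under the $k$th selection and its gradient are
\begin{equation}
\label{bias}
\bv_k(\thv_\Lambda)\triangleq\E_k\big[\thh_{\Lambda_k}\zp-\thv_{\Lambda_k}\zp\big],
\qquad
\Gm_k\triangleq\nabla_{\thv_\Lambda}\bv_k(\thv_\Lambda).
\end{equation}
Finally, $\Dm_k$ is the $M\times|\Lambda|$ matrix whose $(m,l)$th entry is one if $m=[\Lambda]_l\in\Lambda_k$ and zero otherwise. Since $\thv_{\Lambda^c}=\zerov$, this says that
\begin{equation}
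\label{D}
\thv_{\Lambda_k}\zp=\Dm_k\thv_\Lambda .
\end{equation}

\section{Selective CRB}
\label{sec_bound}
In this section we state the bound, list the steps that the new proof removes, and record some consequences of the proof.

\subsection{The bound}
The conditional score and the selective Fisher information matrix (FIM) are
\begin{equation}
\label{score}
\ups_k\triangleq\nabla_{\thv_\Lambda}^T\log f_k(\xv;\thv_\Lambda),
\qquad
\Jm_k\triangleq\E_k[\ups_k\ups_k^T].
\end{equation}
The regularity conditions are those of \cite{MR}, imposed for every $k$ and $\thv_\Lambda$:
\begin{itemize}
\item[C.1)] The score $\ups_k$ exists, and $\Jm_k$ is finite and nonsingular.
\item[C.2)] For measurable $g:\Omega_{\xv}\to\mathbb{R}$, one may differentiate under the integral sign:
\[
\nabla_{\thv_\Lambda}\int_{\mathcal{A}_k}g(\xv)f_k(\xv;\thv_\Lambda)\ud\xv
=\int_{\mathcal{A}_k}g(\xv)\nabla_{\thv_\Lambda}f_k(\xv;\thv_\Lambda)\ud\xv .
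\]
\end{itemize}

\begin{Theorem}[Meir and Routtenberg \cite{MR}]
\label{main}
Assume Conditions C.1 and C.2, and let $\thh$ be a coherent estimator with selective biases $\bv_k$. Define
\begin{equation}
\label{psi}
\Psi_k\triangleq(\Dm_k+\Gm_k)\Jm_k^{-1}(\Dm_k+\Gm_k)^T .
\end{equation}
Then
\begin{equation}
\label{bound1}
\mathrm{MSSE}\succeq\Bm_{\mathrm{sCRB}}\triangleq\sum_k\pi_k\big(\Psi_k+\bv_k\bv_k^T\big)
\end{equation}
and
\begin{equation}
\label{bound2}
\mathrm{MSE}\succeq\sum_k\pi_k\Big(\Psi_k+(\bv_k-\thv_{\Lambda_k^c}\zp)(\bv_k-\thv_{\Lambda_k^c}\zp)^T\Big).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix \ref{app_main}.
\end{IEEEproof}

When multiplied out, the right side of \eqref{bound2} takes the form printed in \cite[Eq. (31)]{MR}:
\[
\Bm_{\mathrm{sCRB}}+\sum_k\pi_k\,\thv_{\Lambda_k^c}\zp(\thv_{\Lambda_k^c}\zp)^T
-\sum_k\pi_k\Big(\thv_{\Lambda_k^c}\zp\bv_k^T+\bv_k(\thv_{\Lambda_k^c}\zp)^T\Big).
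\]

\subsection{Relation with the original proof}
Both proofs condition on $\mathcal{A}_k$, separate the bias from the covariance, and average over $k$. The proof in \cite{MR} has four further ingredients.
\begin{enumerate}
\item \emph{The relation between the MSE and the MSSE} \cite[Proposition 2 and Appendix B]{MR}. There the error is split along the random sets $\hat\Lambda$ and $\hat\Lambda^c$, and the four resulting products are evaluated. Here the proposition is not needed. The two bounds are two values of the free vector $\tv$ in the identity \eqref{identity}.
\item \emph{The zero-mean property of the score}, obtained there by adapting a textbook lemma. It serves to remove the bias from the centered error before differentiating. We keep the centering and hold it fixed, so the property is never used.
\item \emph{The entrywise evaluation of the cross-correlation}, with separate cases for $m\in\Lambda_k$ and $m\notin\Lambda_k$ and a product rule for a parameter-dependent integrand. Our integrand does not vary with the parameter, so Condition C.2 applies as it stands and gives the whole matrix in \eqref{cross}.
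\item \emph{The matrix covariance inequality}, which is quoted there. The one-line expansion \eqref{square} takes its place.
\end{enumerate}

\subsection{Special cases and extensions}
\label{sec_special}
\subsubsection{Single model}
For $K=1$, Theorem \ref{main} is the ordinary matrix CRB for biased estimators. Any self-contained proof must therefore prove that inequality. Equations \eqref{mean}--\eqref{identity} do so, and they are no longer for general $K$ than for $K=1$. Model selection adds only the two choices of $\tv$ and the sum over $k$.

\subsubsection{Gap and equality}
By \eqref{identity}, the left side exceeds the right side in both \eqref{bound1} and \eqref{bound2} by exactly
\begin{equation}
\label{gap}
\Rm\triangleq\sum_k\pi_k\E_k[\rv_k\rv_k^T],
\qquad
\rv_k=\thh-\E_k[\thh]-(\Dm_k+\Gm_k)\Jm_k^{-1}\ups_k .
\end{equation}
The $m$th row and column of $\Rm$ vanish if and only if, for every $k$, there is a deterministic vector $\cv_k$ such that
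\begin{equation}
\label{equality}
\hat\theta_m-\E_k[\hat\theta_m]=\cv_k^T\ups_k\quad\text{almost surely on }\mathcal{A}_k .
\end{equation}
Indeed, $\Rm_{m,m}=0$ forces $[\rv_k]_m=0$ almost surely on each $\mathcal{A}_k$, which has the form \eqref{equality}. Conversely, \eqref{equality} and \eqref{cross} show that the $m$th row of $\Dm_k+\Gm_k$ is $\cv_k^T\Jm_k$, so $[\rv_k]_m=0$. This is the analogue, for biased coherent estimators, of the equality condition in \cite[Theorem 1]{RT}.

\subsubsection{Weaker regularity and singular FIMs}
The proof uses Conditions C.1 and C.2 only at the point where the bound is evaluated, and C.2 only for the $M$ entries of the centered estimator. Moreover, \eqref{square} uses only the symmetry of $\Jm_k^{-1}$ and the relation $\Jm_k^{-1}\Jm_k\Jm_k^{-1}=\Jm_k^{-1}$. The Moore-Penrose pseudoinverse has both properties. Thus, Theorem \ref{main} and \eqref{gap} hold for singular $\Jm_k$, with the pseudoinverse in place of the inverse.

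\section{Example: linear Gaussian model}
\label{sec_ex}
Let $\xv=\Am\thv+\mathbf{w}$, where $\Am\in\mathbb{R}^{L\times M}$ is known and $\mathbf{w}$ is zero-mean Gaussian with known covariance $\sigma^2\mathbf{I}_L$, $\sigma>0$. Suppose that every $\Am_{\Lambda_k}$ has full column rank. On $\mathcal{A}_k$, the maximum selected likelihood (MSL) estimator is the least squares fit
\begin{equation}
\label{msl}
\thh_{\Lambda_k}=(\Am_{\Lambda_k}^T\Am_{\Lambda_k})^{-1}\Am_{\Lambda_k}^T\xv,
\qquad \thh_{\Lambda_k^c}=\zerov .
\end{equation}

\begin{proposition}
\label{gauss}
Take any selection rule, and evaluate \eqref{bound1} and \eqref{bound2} with the selective bias of the MSL estimator.
\begin{itemize}
\item[(a)] If $\Lambda_k\subseteq\Lambda$ for all $k$, then both bounds are equalities.
\item[(b)] If $\Am^T\Am=\mathbf{I}_M$, then both bounds are equalities in the rows and columns indexed by $\Lambda$.
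\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app_gauss}.
\end{IEEEproof}

Part (a) covers the regression setting of \cite[Sec. V-A]{MR}, where the true model is the largest candidate. Part (b) covers the thresholding experiment with $\Am=\mathbf{I}$ in \cite[Sec. V-B]{MR}. There, the biased selective CRB was seen to match the simulated MSE of the MSL estimator on the true parameters. Proposition \ref{gauss} shows that this match is exact and is not specific to thresholding.

\section{Conclusion}
\label{sec_conc}
Both parts of the selective CRB theorem follow from one conditional second-moment identity, evaluated at the selected part of the parameter vector and at the full vector. The identity takes one differentiation and one expansion of a square. Its remainder measures how far the estimator is from an affine function of the conditional score on each selection event, and thus determines when the bounds are attained.

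\appendices
\section{Proof of Theorem \ref{main}}
\label{app_main}
Fix $\thv$ and $k$. Let $\muv\triangleq\E_k[\thh]$, computed at this $\thv$ and \emph{held constant}. Then $\yv\triangleq\thh-\muv$ is a function of $\xv$ alone. By coherency, \eqref{bias}, and \eqref{D}, its conditional mean at a parameter value $\etv\in\mathbb{R}^{|\Lambda|}$ near $\thv_\Lambda$ is
\begin{equation}
\label{mean}
\int_{\mathcal{A}_k}\yv(\xv)f_k(\xv;\etv)\ud\xv=\Dm_k\etv+\bv_k(\etv)-\muv .
\end{equation}
Differentiate at $\etv=\thv_\Lambda$. Since $\nabla f_k=f_k\ups_k^T$, Condition C.2 shows that $\Gm_k$ exists and that
\begin{equation}
\label{cross}
\E_k[\yv\ups_k^T]=\Dm_k+\Gm_k .
\end{equation}
Put $\rv_k\triangleq\yv-(\Dm_k+\Gm_k)\Jm_k^{-1}\ups_k$. Both $\yv$ and $\ups_k$ have finite second moments under $\E_k$, so we may expand the square. By \eqref{cross} and $\E_k[\ups_k\ups_k^T]=\Jm_k$,
\begin{equation}
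\label{square}
\E_k[\rv_k\rv_k^T]=\E_k[\yv\yv^T]-\Psi_k-\Psi_k+\Psi_k .
\end{equation}
For any deterministic $\tv\in\mathbb{R}^M$ we have $\thh-\tv=\yv+(\muv-\tv)$ with $\E_k[\yv]=\zerov$. Hence \eqref{square} gives
\begin{equation}
\label{identity}
\E_k\big[(\thh-\tv)(\thh-\tv)^T\big]=\Psi_k+(\muv-\tv)(\muv-\tv)^T+\E_k[\rv_k\rv_k^T],
\end{equation}
where the last term is positive semidefinite.

For $\tv=\thv_{\Lambda_k}\zp$, coherency makes $\thh-\tv$ the error in \eqref{msse} on $\mathcal{A}_k$, and $\muv-\tv=\bv_k$. For $\tv=\thv$, the vector $\thh-\tv$ is the error in \eqref{mse}, and $\muv-\tv=\bv_k-\thv_{\Lambda_k^c}\zp$. Averaging \eqref{identity} over $k$ with the weights $\pi_k$ gives \eqref{bound1} in the first case and \eqref{bound2} in the second. \hfill$\blacksquare$

\section{Proof of Proposition \ref{gauss}}
\label{app_gauss}
The Gaussian pdf is positive. Thus, $\pi_k>0$ means that $\mathcal{A}_k$ has positive Lebesgue measure, and then $\pi_k>0$ at every parameter value. For affine $g$, the function $g\nabla_{\thv_\Lambda}f$ is bounded, locally uniformly in $\thv_\Lambda$, by a constant times $e^{-\|\xv\|^2/(4\sigma^2)}$. Hence $\int_{\mathcal{A}_k}gf\ud\xv$, and in particular $\pi_k$, can be differentiated under the integral sign. The quotient rule gives Condition C.2 for affine $g$, together with
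\begin{equation}
\label{gscore}
\ups_k=\sigma^{-2}\Am_\Lambda^T\big(\xv-\E_k[\xv]\big).
\end{equation}
The conditional covariance of $\xv$ is finite. It is also positive definite, because a distribution with a density gives no mass to a hyperplane. As $\Am_\Lambda$ has full column rank, Condition C.1 holds. The estimator \eqref{msl} is linear on each $\mathcal{A}_k$, so this is all the regularity that Appendix \ref{app_main} uses.

On $\mathcal{A}_k$, write $\hat\theta_m=\av^T\xv$ according to \eqref{msl}. In case (a), for every $m$, the vector $\av$ lies in the column space of $\Am_{\Lambda_k}$, and hence in that of $\Am_\Lambda$. In case (b), for $m\in\Lambda$, the vector $\av$ is either zero or the $m$th column of $\Am$. In both cases $\av=\Am_\Lambda\cv$ for some $\cv$, so \eqref{gscore} gives $\hat\theta_m-\E_k[\hat\theta_m]=\sigma^2\cv^T\ups_k$. This is \eqref{equality}, and therefore the $m$th row and column of the gap $\Rm$ vanish. \hfill$\blacksquare$

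\end{document}
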